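# A SHORT PROOF OF PAC CORRECTNESS FOR BEST ARM IDENTIFICATION IN GENERALIZED LINEAR BANDITS WITH 1-BIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm 1BIT-GLGAPE searches for a nearly optimal arm of a generalized linear bandit when each reward is reduced to one thresholded bit. Its main guarantee is that it terminates and is $(\epsilon,\delta)$-PAC. We prove this guarantee from two elementary lemmas, using no limit theorem, self-normalized inequality, or convergence of sampling proportions. The main step writes the probability of a bit as $\sin^2\psi$. The log-likelihood is strongly concave in $\psi$ for every reward family, and the censored Fisher information determines how fast $\psi$ changes with the parameter. The original confidence radius contains an undefined constant $R$. Termination, and correctness on the confidence event, hold for every $R>0$. That event has probability at least $1-\delta$ once any one of $R$, the warm-up length, or $1/\delta$ exceeds an explicit threshold, and some such condition is necessary. The same lemmas give the announced sample-complexity upper bound for all sufficiently small $\delta$, provided its hardness term is nonzero. Without these qualifications, that bound is false.

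Keywords: best arm identification, generalized linear bandits, 1-bit feedback, maximum likelihood, arcsine transformation.

## 1 INTRODUCTION

A sensor that reports only whether its reading exceeded a preset level hides the size of that reading. If several sensors share a parametric model, their reports can still reveal which one has the largest mean. Anonymous (2027), called *the source paper* below, formulates this task as best arm identification in a generalized linear model (GLM) and proposes the algorithm 1BIT-GLGAPE. Its main theorem, Theorem 4, says that the algorithm stops and returns an $\epsilon$-optimal arm with probability at least $1-\delta$. Its Theorem 6 bounds the expected stopping time.

The argument given there has two parts. Coverage of the confidence sets is deduced from asymptotic normality of the maximum likelihood estimator (MLE), although a limit theorem does not bound the error probability at a given round. Termination is deduced from consistency of the MLE, convergence of the tracking rule, eigenvalue estimates, and a max-min allocation problem. This leads to our question: *How little is needed to prove the guarantee at finite sample sizes?*

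For coverage, a midpoint inequality and a sum over bit strings suffice. For termination, Cauchy–Schwarz and a count of pulls suffice.

### 1.1 Related Work

#### 1.1.1 Gap-Based Best Arm Identification

The algorithm descends from those of Gabillon et al. (2012), Xu et al. (2018), and Kazerouni & Wein (2021). The deterministic part of our proof follows these works. Lemma 7 combines Lemma 1 of Xu et al. with the $\ell_1$ bound and pull count of Kazerouni & Wein. Our comparisons between gaps and widths also come from this line of work. We prove each of these steps directly.

The probabilistic part of Kazerouni & Wein's proof uses the score equation of an uncensored GLM and imports a self-normalized bound from Filippi et al. (2010). Thresholding changes the score equation, so that argument does not apply as it stands.

#### 1.1.2 Bandits and Estimation with One-Bit Observations

Shah et al. (2025) establish the asymptotics of the 1-bit MLE used in the source paper. Lau & Scarlett (2025) and Luong et al. (2026) study 1-bit identification with unstructured arms and queries chosen by the learner. Luong et al. also obtain termination on every sample path. We know of no proof of the present theorem other than the source paper's argument.

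#### 1.1.3 Finite-Sample Likelihood Bounds

Lee et al. (2024) construct likelihood-ratio confidence sequences by a PAC-Bayes argument and convert them to ellipsoids under self-concordance. Zeng et al. (2026) apply this method to best arm identification. Our proof needs neither self-concordance nor concavity of the log-likelihood in $\theta$.

Lemma 6 is a variant of the classical Hellinger method, which takes a square root of the likelihood ratio and discretizes the model (Barron & Cover, 1991; van de Geer, 2000; Zhang, 2006). Comparison with a midpoint of the estimated and true densities appears in van de Geer (2000). Summing over all data strings goes back to Shtarkov (1987), and Grünwald & Mehta (2019) connect such sums to estimation error. The arcsine map is the classical variance-stabilizing transformation. Our contribution is to take the midpoint in this coordinate, which reduces the adaptive, censored problem to a short calculation.

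### 1.2 Our Contributions and Paper Outline

- **A short proof of the main theorem.** We prove termination and strict $\epsilon$-optimality with the original confidence radius, sampling rule, and stopping rule. The proof invokes no result from the papers above.
- **Stopping-time bounds.** The same two lemmas give a deterministic bound and a gap-dependent bound in expectation.
- **The scope of the original statements.** Counterexamples show why the qualifications in our statements cannot simply be deleted.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the guarantees, Section 5 gives the counterexamples, and Section 6 concludes. The complete proofs are in Appendix A.

## 2 PROBLEM SETUP

There are $K\ge2$ arms with known features $x_k\in\mathbb R^m$, where $\|x_k\|_2\le L$. The unknown parameter $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|_2\le S\}$. Under $\theta$, a pull of arm $k$ draws a fresh latent variable $Y$ with density or mass function

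$$h(y)\exp\big(\eta T_y-\phi(\eta)\big),\qquad \eta=x_k^\top\theta .$$

The value of the arm is $\mu_k(\theta)=\phi'(x_k^\top\theta)$. The learner sees only $G=\mathbf 1\{Y\le\gamma_k\}$.

Write $p_k(\eta)=\mathbb P_\eta(Y\le\gamma_k)\in(0,1)$. The censored Fisher information is

$$I_k(\theta)=\frac{p_k'(\eta)^2}{p_k(\eta)(1-p_k(\eta))}\bigg|_{\eta=x_k^\top\theta}. \tag{1}$$

Since $p_k'=\operatorname{Cov}(T_Y,G)$, this equals the quantity $\operatorname{Var}(\mathbb E[T_Y\mid G])$ used in the source paper.

**Assumption 1 (Regularity).** For all $k$ and $\theta\in\Theta$, the point $x_k^\top\theta$ is interior to the natural parameter domain, and $0<c_\mu\le\phi''(x_k^\top\theta)\le k_\mu$.

**Assumption 2 (Information).** The features of the $E\ge2$ warm-up pulls span $\mathbb R^m$, and $c_{\min}:=\min_{k,\,\theta\in\Theta}I_k(\theta)>0$.

These assumptions come from the source paper: see its Assumption 1, its Section 3.2, and the proof of its Lemma 19. The condition $c_{\min}>0$ is automatic if $T_y$ is strictly monotone, because the two conditional means of $T_Y$ then differ and $\Theta$ is compact. Define

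$$\chi=\max_k\ \max_{\theta,\theta'\in\Theta}\frac{I_k(\theta)}{I_k(\theta')}\in[1,\infty). \tag{2}$$

This number does not depend on $\theta^*$.

**The dimension of the statistic.** The source paper's notation allows $T_y\in\mathbb R^d$ and $V_k\in\mathbb R^{d\times m}$, but its algorithm and hypotheses each force $d=1$. Its linear program equates the $m\times d$ matrix $\sum_kw_kV_k^\top$ with a vector in $\mathbb R^m$. Its Lemma 19 assumes that $\operatorname{Cov}(\mathbb E[T_Y\mid G])$, a $d\times d$ matrix of rank at most one, is positive definite. We therefore write $V_k=x_k^\top$, with $m$ arbitrary. Section 5.2 shows that the natural extension to $d=2$ is false.

Fix an optimal arm $a^*$. Put $\Delta_k=\mu_{a^*}(\theta^*)-\mu_k(\theta^*)$ and $\Delta_{\min}=\min_{k\ne a^*}\Delta_k$.

**Definition 3.** Let $\epsilon>0$ and $\delta\in(0,1)$. A strategy with stopping round $\tau$ and output $\hat a_\tau$ is $(\epsilon,\delta)$-PAC if $\mathbb P(\tau<\infty,\ \Delta_{\hat a_\tau}<\epsilon)\ge1-\delta$ for every $\theta^*\in\Theta$.

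## 3 THE ALGORITHM

### 3.1 The MLE under 1-Bit Data

Let $a_s$ be the arm pulled in round $s$. In round $t$, the algorithm computes a maximizer $\hat\theta_t$ over $\Theta$ of the likelihood of the first $t-1$ bits, as in the source paper's subroutine SELECTGAP. It also forms

$$J_t=\sum_{s<t}I_{a_s}(\tilde\theta_{s,t})\,x_{a_s}x_{a_s}^\top . \tag{3}$$

We allow arbitrary points $\tilde\theta_{s,t}\in\Theta$. This covers both recomputing $J_t$ at the current MLE and accumulating it at past MLEs.

### 3.2 Confidence Sets for Gaps

Let $\lambda_0=\lambda_{\min}(J_{E+1})$, $\kappa=\sqrt{3+2\log(1+2L^2/\lambda_0)}$, and $\alpha=2\kappa R/c_\mu$. The source paper does not define $R$, so we treat it as an arbitrary positive constant. The radius is

$$C_t=\alpha\sqrt{2m\,\Lambda_t\log t},\qquad \Lambda_t=\log\frac{\pi^2mt^2}{6\delta}. \tag{4}$$

With $\|v\|_A^2=v^\top Av$, the estimated gaps and their widths are

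$$\Delta_t(i,j)=\mu_i(\hat\theta_t)-\mu_j(\hat\theta_t),\qquad 
\beta_t(i,j)=C_t\max_{c,c'\in[c_\mu,k_\mu]}\|cx_i-c'x_j\|_{J_t^{-1}}. \tag{5}$$

The sign of $\Delta_t$ is that of the source paper's Section 3.2. We read the opposite sign in its appendix as a misprint.

### 3.3 Algorithm

After $E$ randomly chosen warm-up pulls, 1BIT-GLGAPE performs the following steps for $t=E+1,E+2,\dots$

1. Choose $i_t$ maximizing $\mu_i(\hat\theta_t)$.
2. Choose $j_t\ne i_t$ maximizing $\Delta_t(j,i_t)+\beta_t(i_t,j)$, and call the maximum $B(t)$.
3. If $B(t)\le\epsilon$, set $\tau=t$ and return $i_t$.
4. Let $z_t=cx_{i_t}-c'x_{j_t}$ attain the maximum in (5). Find $w$ minimizing $\|w\|_1$ subject to $\sum_kw_kx_k=z_t$.
5. Among the arms with $w_k\ne0$, pull one minimizing $N_k(t)/|w_k|$, where $N_k(t)$ counts the pulls of $k$ before round $t$.

For the analysis, we continue the process after stopping by pulling arm 1, so that $\hat\theta_t$ and $J_t$ are defined for all $t>E$.

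## 4 THEORETICAL GUARANTEES

Call a round $t>E$ *good* if $\|\hat\theta_t-\theta^*\|_{J_t}<C_t$, and *bad* otherwise. Let $\mathcal E$ be the event that all these rounds are good. Put $\alpha_0=2\sqrt3R/c_\mu$, so that $\alpha\ge\alpha_0$ always.

**Theorem 4 ($(\epsilon,\delta)$-PAC correctness).** *Let Assumptions 1 and 2 hold, and let $\epsilon,R>0$ and $\delta\in(0,1)$.*

*(i) The algorithm terminates on every sample path.*

*(ii) On $\mathcal E$, its output satisfies $\Delta_{\hat a_\tau}<\epsilon$.*

*(iii) We have $\mathbb P(\mathcal E)\ge1-\delta$, and hence the algorithm is $(\epsilon,\delta)$-PAC, provided that*

$$\alpha_0^2\log t_0\ge\chi\,(24+2\log\chi),\qquad\text{where }\ t_0=\max\Big\{E+1,\ \frac{\alpha_0^2\log(1/\delta)}{5\chi}\Big\}. \tag{6}$$

Theorem 4 of the source paper takes a confidence event of probability at least $1-\delta$ as given. Parts (i) and (ii) establish its conclusions on that event, and part (iii) establishes the probability bound.

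Condition (6) holds for every $E$ and $\delta$ if $R\ge2\chi c_\mu$, since then $\alpha_0^2\ge48\chi^2$ and $\log t_0\ge1$. For any other $R>0$, it holds once $E$ or $1/\delta$ is large enough. In the logistic model, $I_k=\phi''\in[c_\mu,1/4]$, so every $R\ge1/2$ works. This includes the value $R=1$ used by Kazerouni & Wein (2021).

For the stopping time, let $\bar\alpha$ be a deterministic upper bound on $\alpha$ that does not depend on $\delta$. One exists because $\lambda_0\ge c_{\min}\lambda_{\min}(\sum_{s\le E}x_{a_s}x_{a_s}^\top)$ and there are finitely many spanning warm-ups. For $u>0$, define

$$H(u)=\frac{4Kk_\mu^2}{c_{\min}u^2},\qquad U(u)=E+K+2+5\bar\alpha^2mH(u)\log\frac{13m}{\delta},$$

$$F(u)=E+K+2+4\bar\alpha^2mH(u)\,\log U(u)\,\log\frac{2mU(u)^4}{\delta}.$$

We also recall the source paper's hardness parameters. With $v_k=x_{a^*}-x_k$, they are $\lambda_1=\lambda_{\min}(\sum_kv_kv_k^\top)$ and

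$$\mathcal H_\epsilon=\sum_{k:\,\Delta_k\ge\epsilon}\frac1{(\Delta_k-\epsilon)^2\,\mathcal C_k},\qquad 
\mathcal C_k=\frac{I_k(\theta^*)(x_k^\top v_k)^2}{\phi''(x_k^\top\theta^*)^2\,\|v_k\|_2^4},$$

where $1/0=\infty$.

**Theorem 5 (Stopping-time upper bounds).** *Let Assumptions 1 and 2 hold.*

*(i) On every sample path, $\tau\le F(\epsilon)$.*

*(ii) Under (6), $\mathbb E[\tau]\le F(\max\{\epsilon,\Delta_{\min}/2\})$.*

*(iii) Fix the instance, $\epsilon$, $E$, and $R$, and suppose $\lambda_1>0$ and $\mathcal H_\epsilon>0$. For all sufficiently small $\delta$, every sample path satisfies*

$$\tau\le\frac{2048\,\kappa^2R^2k_\mu^2L^2m}{c_\mu^4\lambda_1}\,\log^2\Big(\frac1\delta\Big)\,\mathcal H_\epsilon . \tag{7}$$

Theorem 6 of the source paper asserts (7) in expectation, with no restriction on $\delta$. Section 5.4 refutes that assertion.

## 5 COUNTEREXAMPLES

In this section $m=1$ and $\sigma(\eta)=1/(1+e^{-\eta})$. We use $\sigma(1)-\sigma(-1)=\tanh(1/2)\approx0.46$.

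### 5.1 Condition (6) Cannot Be Deleted

Let $T_Y=Y\in\{0,b\}$, with $h=1$ and threshold $b/2$. Take

$$(x_1,x_2)=(1,-1),\quad L=1,\quad S=\theta^*=1/b,\quad E=2,\quad \epsilon=b/4,\quad\delta=0.05 .$$

Allow any $R\le b$. For $b\ge1$, this includes both the range of the bit and the range of the reward.

Here $c_{\min}=c_\mu=b^2\sigma'(1)$ and $k_\mu=b^2/4$. As $b\to\infty$, we have $C_3=O(1/b)$, so $B(3)\le2k_\mu C_3/\sqrt{2c_\mu}=O(1)$. For large $b$, the algorithm therefore stops in round 3.

With probability $\sigma(-1)^2>0.07$, both warm-up pulls give their less likely outcome. The likelihood is then $\sigma(-b\theta)^2$, so $\hat\theta_3=-1/b$ and arm 2 is returned. Its gap is $b\tanh(1/2)>\epsilon$, so the algorithm is not PAC.

### 5.2 Termination Fails for Vector Statistics

For $d>1$, the source paper values an arm by the first coordinate $e^\top\mathbb E[T_Y]$ and uses $V_k^\top e$ in place of $x_k$ in (5). The natural repair of its linear program makes the same substitution in step 4.

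Let $T_Y=(T_1,T_2)$ consist of independent Bernoulli variables whose logits are the coordinates of $V_k\theta$. Let $Y=T_1+2T_2$, with threshold $3/2$, so that the bit reveals $T_2$. Take

$$V_1=(1,0)^\top,\quad V_2=(-1,0)^\top,\quad V_3=(0,1)^\top,\quad S=1,\quad E=3,\quad \epsilon=k_\mu=1/4 .$$

Only arm 3 is informative. It identifies $\theta$, and any warm-up containing it has $\lambda_0>0$. However, $V_3^\top e=0$, so the linear program never gives it weight. Hence $J_t\le3/4$ for as long as the algorithm runs.

If $\alpha\ge1$, then $C_t\ge3$ for $t\ge4$, and every width is at least $C_tk_\mu/\sqrt{3/4}\ge\sqrt3/2$. Every estimated gap has absolute value below $1/2$. Thus $B(t)>\epsilon$ in every round, and the algorithm never stops.

### 5.3 Positive Information at the True Parameter Is Not Enough

Let $Y\in\{0,1,2\}$ have $h=1$, statistic $(T_0,T_1,T_2)=(0,1,-1)$, and threshold $1/2$. Then $p_k(\eta)=1/(1+2\cosh\eta)$. With features $\pm1$, the parameters $\theta^*=1$ and $\theta^*=-1$ both have positive information. They give identical observation laws but different best arms. No strategy is therefore PAC for small $\epsilon$ and $\delta<1/2$.

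### 5.4 The Printed Sample-Complexity Bounds Fail

Take the logistic model with $S=L=R=\theta^*=1$, $k_\mu=1/4$, and features $(1,1-\epsilon,-1)$, where $\epsilon<0.4$. Fix $E$ and $\delta$. Condition (6) holds.

The values of arms 1 and 2 differ by at most $\epsilon/4$ throughout $\Theta$. Only arm 3 contributes to $\mathcal H_\epsilon$, so the right side of (7) stays bounded as $\epsilon\to0$. On $\mathcal E$, the output is arm 1 or arm 2, and stopping requires $\beta_\tau(1,2)\le5\epsilon/4$. Since $J_\tau\le\tau/4$,

$$\beta_\tau(1,2)\ge\frac{2\alpha_0(k_\mu-c_\mu)}{\sqrt\tau},\qquad c_\mu=\sigma'(1)<k_\mu .$$

Hence $\mathbb E[\tau]=\Omega(\epsilon^{-2})$, which contradicts Theorem 6 of the source paper.

Proposition 5 of that paper claims $\mathbb E[\tau]\ge2\log(1/(2.4\delta))\,\mathcal H_\epsilon$ for every PAC strategy when $\delta<0.15$. Delete arm 2 above and let $\epsilon\uparrow\tanh(1/2)$. Then $\mathcal H_\epsilon\to\infty$, while the algorithm remains PAC and $F(\epsilon)$ stays bounded. That claim is therefore also false as printed.

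## 6 CONCLUSION

The correctness of 1BIT-GLGAPE follows from strong concavity in the arcsine coordinate and a deterministic property of its sampling rule. We do not claim that (6) is the weakest sufficient condition, or that our stopping-time bounds are instance-optimal. Our analysis uses the exact MLE specified in SELECTGAP. It does not cover an implementation that replaces this maximization by a single Newton step.

## A DETAILED THEORETICAL ANALYSIS

### A.1 Correctness

**Lemma 6 (Exponential moment of the MLE).** *For any adaptive sampling rule and any $t>E$, the error $W_t=\|\hat\theta_t-\theta^*\|_{J_t}^2$ satisfies*

$$W_t<10\chi t\qquad\text{and}\qquad\mathbb E\exp\Big(\frac{W_t}{16\chi}\Big)\le(9t\sqrt\chi)^m .$$

*Proof.* Put $n=t-1$. Condition on the learner's internal randomness, so that each $a_s$ is a function of the earlier bits.

*Step 1: pass to angles.* Let $\psi_k(\theta)=\arcsin\sqrt{p_k(x_k^\top\theta)}\in(0,\pi/2)$ and $\bar I_k=\max_\Theta I_k$. By (1), the derivative of $\arcsin\sqrt{p_k(\eta)}$ has absolute value $\frac12\sqrt{I_k}$. The mean value theorem and (2) give, for $\theta,\theta'\in\Theta$,

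$$|\psi_k(\theta)-\psi_k(\theta')|\ \le\ \tfrac12\sqrt{\bar I_k}\,|x_k^\top(\theta-\theta')|\ \le\ \sqrt\chi\,|\psi_k(\theta)-\psi_k(\theta')|. \tag{8}$$

Set $Q=\sum_{s\le n}\big(\psi_{a_s}(\hat\theta_t)-\psi_{a_s}(\theta^*)\big)^2$. By (3) and (8), $W_t\le4\chi Q\le\pi^2\chi n$. This proves the first claim and reduces the second to bounding $\mathbb E\,e^{Q/4}$.

*Step 2: take the midpoint.* Arm $k$ produces the bit $g$ with probability $f_g(\psi_k(\theta))$, where $f_1=\sin^2$ and $f_0=\cos^2$. Since $(\log f_g)''=-2/f_g\le-2$, the function $\log f_g(u)+u^2$ is concave on $(0,\pi/2)$. Hence

$$\sqrt{f_g(u)f_g(v)}\;e^{(u-v)^2/4}\le f_g\Big(\frac{u+v}2\Big).$$

Define $q_k(g;\theta)=f_g\big(\frac12\psi_k(\theta)+\frac12\psi_k(\theta^*)\big)$, which is a probability distribution in $g$. Let $P_\theta(\mathbf g)=\prod_{s\le n}f_{g_s}(\psi_{a_s}(\theta))$ be the probability of the string $\mathbf g\in\{0,1\}^n$. The MLE computed from $\mathbf g$ satisfies $P_{\hat\theta_t}(\mathbf g)\ge P_{\theta^*}(\mathbf g)$, so

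$$P_{\theta^*}(\mathbf g)\,e^{Q/4}\le\sqrt{P_{\theta^*}(\mathbf g)P_{\hat\theta_t}(\mathbf g)}\;e^{Q/4}\le\prod_{s\le n}q_{a_s}(g_s;\hat\theta_t). \tag{9}$$

*Step 3: sum over strings.* In the norm $\|v\|_*=\max_k\frac12\sqrt{\bar I_k}\,|x_k^\top v|$, the set $\Theta$ has diameter at most $\pi\sqrt\chi/2$, by (8). Let $\mathcal N$ be a maximal $1/n$-separated subset of $\Theta$. The open balls of radius $1/(2n)$ about its points are disjoint, so comparing volumes gives $|\mathcal N|\le(1+\pi n\sqrt\chi)^m$.

Some $\theta\in\mathcal N$ lies within $1/n$ of $\hat\theta_t$. By (8) and $|f_g'|\le1$, it satisfies $q_k(g;\hat\theta_t)\le q_k(g;\theta)+\frac1{2n}$ for all $k$ and $g$. Summing (9) therefore yields

$$\mathbb E\,e^{Q/4}\le\sum_{\theta\in\mathcal N}\ \sum_{\mathbf g\in\{0,1\}^n}\ \prod_{s\le n}\Big(q_{a_s}(g_s;\theta)+\frac1{2n}\Big)=|\mathcal N|\Big(1+\frac1n\Big)^n\le(9t\sqrt\chi)^m .$$

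For the equality, sum over $g_n$ first, then over $g_{n-1}$, and so on. Each sum contributes $1+1/n$, because $a_s$ depends only on earlier bits. The last inequality uses $e\pi<9$. $\square$

**Lemma 7 (Few rounds have a large width).** *Let $u>0$ and let $n$ be an integer with $E<n\le\tau$. At most $K+H(u)C_n^2$ rounds $t\in(E,n)$ have $\beta_t(i_t,j_t)\ge u$.*

*Proof.* Consider such a round. Write $a=a_t$ and $r=N_a(t)/|w_a|$. The sampling rule gives $N_k(t)\ge r|w_k|$ for all $k$, so

$$J_t\succeq c_{\min}r\sum_k|w_k|\,x_kx_k^\top .$$

Since $z_t=\sum_kw_kx_k$, Cauchy–Schwarz gives, for every $v$,

$$c_{\min}r\,(z_t^\top v)^2\le c_{\min}r\,\|w\|_1\sum_k|w_k|(x_k^\top v)^2\le\|w\|_1\,v^\top J_tv .$$

Taking $v=J_t^{-1}z_t$ yields $c_{\min}r\|z_t\|_{J_t^{-1}}^2\le\|w\|_1$. By hypothesis, $\|z_t\|_{J_t^{-1}}\ge u/C_n$. Also $\|w\|_1\le2k_\mu$, because the representation $z_t=cx_{i_t}-c'x_{j_t}$ is feasible in the linear program. Thus

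$$N_a(t)=r|w_a|\le\frac{4k_\mu^2C_n^2}{c_{\min}u^2}=\frac{H(u)C_n^2}K .$$

Each pull of an arm increases its count, so each arm is pulled in at most $1+H(u)C_n^2/K$ of these rounds. $\square$

**Proof of Theorem 4.**

(i) Since $\Delta_t(j_t,i_t)\le0$, every round with $E<t<\tau$ has $\beta_t(i_t,j_t)\ge B(t)>\epsilon$. Lemma 7 gives

$$n\le E+K+1+H(\epsilon)C_n^2\qquad\text{for all integers }E<n\le\tau. \tag{10}$$

This fails for large $n$, because $C_n^2=O(\log^2n)$. Hence $\tau<\infty$.

(ii) In a good round, $\rho:=\sqrt{W_t}/C_t<1$. By the mean value theorem, $\mu_k(\theta^*)-\mu_k(\hat\theta_t)=c_kx_k^\top(\theta^*-\hat\theta_t)$ for some $c_k\in[c_\mu,k_\mu]$. Cauchy–Schwarz then gives, for all $i,j$,

$$|\mu_i(\theta^*)-\mu_j(\theta^*)-\Delta_t(i,j)|\le\rho\,\beta_t(i,j). \tag{11}$$

Apply this at $t=\tau$, and suppose the output $i$ differs from $a^*$. Since $\Delta_\tau(a^*,i)\le0$ and $\beta_\tau$ is symmetric,

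$$\Delta_i\le\Delta_\tau(a^*,i)+\rho\,\beta_\tau(i,a^*)\le\rho\,B(\tau)\le\rho\,\epsilon<\epsilon .$$

(iii) For $t>E$ we have $t\ge3$. Hence $\log t\ge1$, $\Lambda_t\ge2$, and $2\Lambda_t\ge4\log t\ge\log(9t)$.

If $E<t<t_0$, then $W_t<10\chi t<2\alpha_0^2\log(1/\delta)\le C_t^2$, so the round is always good. If $t\ge t_0$, then (6) gives

$$\frac{C_t^2}{16\chi}\ge\Big(3+\frac{\log\chi}4\Big)m\Lambda_t\ge\Lambda_t+m\log(9t\sqrt\chi).$$

By Lemma 6 and Markov's inequality, the round is bad with probability at most $e^{-\Lambda_t}$. The number $Z$ of bad rounds therefore satisfies

$$\mathbb P(\mathcal E^c)\le\mathbb E[Z]\le\sum_{t\ge1}\frac{6\delta}{\pi^2t^2}=\delta. \tag{12}$$

This completes the proof. $\square$

### A.2 Stopping-Time Upper Bound

**Proof of Theorem 5.** Let $\bar C_t$ be (4) with $\bar\alpha$ in place of $\alpha$. The function $t\mapsto\bar C_t^2$ is a positive combination of $\log t$ and $\log^2t$, so it is increasing and concave on $[3,\infty)$. For real $t\ge3$, we claim that

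$$t\le E+K+2+H(u)\bar C_t^2\quad\Longrightarrow\quad t\le F(u). \tag{13}$$

Indeed, $\Lambda_t\le\log(13m/\delta)\log t$ and $\log^2t\le\frac52\sqrt t$. Hence $\bar C_t^2\le5\bar\alpha^2m\log(13m/\delta)\sqrt t$. The premise of (13) now gives $t\le U(u)\sqrt t$, that is, $t\le U(u)^2$. Substituting this into the right side of the premise proves the claim.

(i) Apply (13) to (10) with $n=\tau$.

(ii) Consider a good round $t<\tau$, and write $\beta=\beta_t(i_t,j_t)$. If $i_t\ne a^*$, then (11) gives $\Delta_{i_t}\le B(t)\le\beta$. If $i_t=a^*$, it gives $0<B(t)\le-\Delta_{j_t}+2\beta$. Since also $\beta>\epsilon$, in both cases $\beta\ge u:=\max\{\epsilon,\Delta_{\min}/2\}$. By Lemma 7,

$$\tau\le E+1+Z+K+H(u)\bar C_\tau^2 .$$

The mean of $\tau$ is finite by (i). Taking expectations, and using (12) and Jensen's inequality, shows that $t=\mathbb E[\tau]$ satisfies the premise of (13).

(iii) With the other parameters fixed, $U(\epsilon)=O(\log(1/\delta))$ as $\delta\to0$. Therefore

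$$F(\epsilon)=O\big(\log(1/\delta)\log\log(1/\delta)\big)=o\big(\log^2(1/\delta)\big).$$

Since $\kappa^2\ge3$, the right side of (7) is at least a fixed positive multiple of $\log^2(1/\delta)$. The claim follows from (i). $\square$
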